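\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\pred}{pred}

\title{A One-Step Proof of the Calibration Bound\\ for Convex but Inconsistent Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Struminsky, Lacoste-Julien and Osokin on the calibration function of the quadratic surrogate. The bound holds for every task loss and every subspace of scores, including those for which the surrogate is inconsistent. Its original proof computes the minimizer of the surrogate risk, reduces the problem to a family of quadratic programs and dualizes each of them. We prove the same theorem, with the same constants and degenerate cases, in two displayed formulas that use none of these steps. The idea is that a score vector making a bad prediction can be improved by one explicit step inside the subspace, and this step already lowers the surrogate risk by the claimed amount. As an illustration, we rederive the known bound for the tree-structured loss and show that it is exact on an initial interval.
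\end{abstract}

\section{Introduction}

A surrogate loss is consistent if minimizing its expectation also minimizes the expected task loss. A learning algorithm only ever minimizes approximately, so one also needs to know how much accuracy on the surrogate is required for a given accuracy on the task. The calibration function answers this question~\cite{zhang,bartlett,steinwart}.

In structured prediction, the required accuracy can be exponentially small. Osokin et al.~\cite{osokin} showed that, for the quadratic surrogate, restricting the scores to a suitable subspace can remove this obstacle. Their general bound requires the subspace to contain the columns of the loss matrix, which makes the surrogate consistent. Struminsky et al.~\cite{struminsky} dropped this requirement, and so obtained guarantees for inconsistent surrogates. Their proof goes through duality for quadratic programs, and we know of no other proof of their theorem.

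\paragraph{Contributions.}
We give a direct proof of the main theorem of~\cite{struminsky} (Theorem~\ref{th:main} below). It uses no lemmas and never finds the minimizer of the surrogate risk. Its ingredients are the symmetry of an orthogonal projection, the fact that an average is at most a maximum, and the expansion of a square. The same lines cover restricted families of distributions and some non-quadratic surrogates. We also apply the argument to the tree-structured loss, where reversing the step gives a matching upper bound on an interval.

Sections~\ref{sec:notation} and~\ref{sec:calibration} give the definitions and describe the earlier proof. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:tree} treats the example, and Section~\ref{sec:discussion} discusses related work.

\section{Notation and Preliminaries}\label{sec:notation}

The setting is that of~\cite{struminsky}. There are $k\ge2$ possible predictions and $m$ ground-truth labels. The \emph{task loss} is a matrix $L\in\R^{k\times m}$, whose column $L_y$ lists the costs of all predictions when the true label is $y$. We write $\Sigma_m$ for the probability simplex in $\R^m$. If the label has distribution $q\in\Sigma_m$, then prediction $c$ has expected loss $(Lq)_c$.

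Predictions are made from \emph{score vectors} $f$ in a linear subspace $\F\subseteq\R^k$. The prediction $\pred(f)$ is the first index at which $f$ is maximal. The \emph{quadratic surrogate} and its conditional risk are
\begin{equation}\label{eq:surrogate}
\Phi(f,y):=\frac1{2k}\|f+L_y\|^2,
\qquad
\phi(f,q):=\sum_{y=1}^m q_y\,\Phi(f,y),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

Let $P$ be the orthogonal projection onto $\F$, so that $P^\T=P$ and $Pf=f$ for $f\in\F$. Let $I$ be the $k\times k$ identity matrix, with columns $e_1,\dots,e_k$, and put $\Delta_{ij}:=e_i-e_j$. Finally, $(x)_+:=\max\{x,0\}$.

\section{Calibration Functions and Consistency}\label{sec:calibration}

The \emph{excess} surrogate and task risks are
\begin{equation}\label{eq:excess}
\delta\phi(f,q):=\phi(f,q)-\inf_{g\in\F}\phi(g,q),
\qquad
\delta\ell(f,q):=(Lq)_{\pred(f)}-\min_c\,(Lq)_c .
\end{equation}
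As in~\cite{struminsky}, the task risk is compared with the best of all $k$ predictions, whether or not a score vector in $\F$ can produce it.

\begin{definition}[Calibration function, \cite{osokin,struminsky}]
For $\eps\ge0$,
\[
H(\eps):=\inf\bigl\{\delta\phi(f,q)\;:\;f\in\F,\ q\in\Sigma_m,\ \delta\ell(f,q)\ge\eps\bigr\},
\]
with $\inf\emptyset=+\infty$.
\end{definition}

Thus $H\ge0$, and $\delta\phi(f,q)<H(\eps)$ guarantees $\delta\ell(f,q)<\eps$. The surrogate is inconsistent when $H(\eps)=0$ for some $\eps>0$. A lower bound on $H$ then tells us which accuracies can still be guaranteed, and at what cost.

\subsection{The Earlier Proof for the Quadratic Surrogate}\label{sec:earlier}

For comparison, we recall the four stages of the proof in~\cite[Appendices A and B]{struminsky}. The first two are adapted from~\cite{osokin}.
\begin{enumerate}
\item Parametrize $\F$, solve the least-squares problem in~\eqref{eq:excess}, and obtain a closed form for $\delta\phi$.
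\item Split the feasible set according to the optimal and the predicted label, close the pieces, and relax the resulting quadratic programs.
\item Form the dual of each program in the sense of Dorn~\cite{dorn}, and eliminate its vector variables.
\item Rescale and optimize the three remaining scalar variables, with a separate analysis when $P\Delta_{ij}=0$.
\end{enumerate}
We keep only the choice of the two labels.

\section{Calibration Function for Inconsistent Surrogates}\label{sec:main}

\begin{theorem}[Lower bound on the calibration function, \cite{struminsky}]\label{th:main}
For every loss matrix $L$, every subspace $\F\subseteq\R^k$ and every $\eps\ge0$,
\begin{equation}\label{eq:main}
H(\eps)\;\ge\;\min_{i\ne j}\;\sup_{v\ge0}\;
\frac{\bigl(\eps v-\xi_{ij}(v)\bigr)_+^2}{2k\,\|P\Delta_{ij}\|^2},
\qquad
\xi_{ij}(v):=\bigl\|L^\T(vI-P)\Delta_{ij}\bigr\|_\infty ,
\end{equation}
where $0/0:=0$ and $x/0:=+\infty$ for $x>0$.
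\end{theorem}

To bound $\delta\phi(f,q)$ from below, it is enough to exhibit one score vector that does better than $f$. The natural improvement raises the score of the best label $i$ and lowers that of the predicted label $j$. This is the direction $\Delta_{ij}$, which we project in order to stay in $\F$.

\begin{proof}
The right-hand side is zero for $\eps=0$, so let $\eps>0$. Take any $f\in\F$ and $q\in\Sigma_m$ with $\delta\ell(f,q)\ge\eps$. Let $j:=\pred(f)$ and let $i$ minimize $(Lq)_i$. Then $\Delta_{ij}^\T Lq\le-\eps$, so $i\neq j$. Fix $v\ge0$, and put $d:=P\Delta_{ij}$ and $s:=\eps v-\xi_{ij}(v)$. Since $i$ and $j$ do not depend on $v$, it suffices to show that $2k\,\delta\phi(f,q)\ge (s)_+^2/\|d\|^2$. This is trivial for $s\le0$, so assume $s>0$.

Because $Pf=f$ and $q$ is a probability vector,
\begin{equation}\label{eq:slope}
d^\T f=f_i-f_j\le0,
\qquad
d^\T Lq=v\,\Delta_{ij}^\T Lq-q^\T L^\T(vI-P)\Delta_{ij}\le-\eps v+\xi_{ij}(v)=-s .
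\end{equation}
In particular, $d\ne0$. Put $t:=s/\|d\|^2$ and compare $f$ with $f+td\in\F$:
\begin{equation}\label{eq:step}
\begin{aligned}
2k\,\delta\phi(f,q)
&\ge\sum_y q_y\bigl(\|f+L_y\|^2-\|f+td+L_y\|^2\bigr)\\
&=-2t\,d^\T(f+Lq)-t^2\|d\|^2
\;\ge\;2ts-t^2\|d\|^2
\;=\;\frac{s^2}{\|d\|^2}.
\end{aligned}
\end{equation}
This is the required inequality.
\end{proof}

\begin{remark}
The quantities in this proof have counterparts in the dual program of~\cite[Appendix B]{struminsky}. Its scalar variables $v_F$, $v_L$, $u$ correspond to $t$, $tv$, $-t\xi_{ij}(v)$, and a multiple of $d$ appears there as part of a dual feasible point. Reading this vector as a step from $f$ is what makes the stages of Section~\ref{sec:earlier} unnecessary.
\end{remark}

\begin{remark}\label{rem:pointwise}
Formula~\eqref{eq:step} does not depend on how $s$ was found. For $f\in\F$, $q\in\Sigma_m$ and $d=P\Delta_{ij}$, it shows that
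\begin{equation}\label{eq:pointwise}
f_i\le f_j\ \text{ and }\ d^\T Lq\le-s<0
\quad\Longrightarrow\quad
\delta\phi(f,q)\ge\frac{s^2}{2k\|d\|^2}.
\end{equation}
For example, suppose that the definition of $H$ is restricted to distributions in a nonempty set $Q\subseteq\Sigma_m$, convex or not. Then, for $\eps>0$, the bound~\eqref{eq:main} holds with $\xi_{ij}(v)$ replaced by $\sup_{q\in Q}q^\T L^\T(P-vI)\Delta_{ij}$, since this is all that~\eqref{eq:slope} needs. For $Q=\Sigma_m$, this one-sided form is implicit in~\cite{struminsky}.
\end{remark}

\begin{remark}\label{rem:smooth}
Since no minimizer is computed, the surrogate need not be quadratic. Let $\Phi(f,y)=\frac1k\bigl(\Omega(f)+f^\T L_y\bigr)$ be bounded below, where the differentiable function $\Omega$ satisfies
\[
\Omega(f+g)\le\Omega(f)+g^\T\nabla\Omega(f)+\tfrac12\|g\|^2
\qquad\text{for all } f,g\in\F,
\]
and predict a maximal coordinate of $P\nabla\Omega(f)$. Then~\eqref{eq:main} holds unchanged. Indeed, the first part of~\eqref{eq:slope} becomes $d^\T\nabla\Omega(f)\le0$, and the comparison with $f+td$ gives
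\[
2k\,\delta\phi(f,q)\ge-2t\,d^\T\bigl(\nabla\Omega(f)+Lq\bigr)-t^2\|d\|^2\ge s^2/\|d\|^2 .
\]
Theorem~\ref{th:main} is the case $\Omega=\frac12\|\cdot\|^2$.
\end{remark}

\section{Bound for the Tree-Structured Loss}\label{sec:tree}

We illustrate the argument on the example of~\cite[Section 5.1]{struminsky}. Labels and predictions are the $k$ leaves of a rooted tree of depth $D$. Each node at depth $l<D$ has $n_l\ge2$ children, joined to it by edges of length $\alpha_l/2>0$. The loss of predicting $c$ when the label is $y$ is the path length $\rho(c,y)$.

Fix a depth $h\in\{1,\dots,D\}$. Grouping the leaves by their ancestor at depth $h$ gives $b$ \emph{blocks}, and $\F$ consists of the vectors that are constant on each block. Let $\eta:=\sum_{l=h}^{D-1}\alpha_l$ be the diameter of a block, and let $\bar\eta$ be the mean distance from a leaf to the leaves of its block, itself included. The least distance between different blocks is $\rho_0:=\eta+\alpha_{h-1}$.

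\begin{proposition}\label{prop:tree}
In this setting, $H(\eps)=0$ for $\eps\le\eta$. For $\eps>\eta$,
\begin{equation}\label{eq:tree}
H(\eps)\;\ge\;\Bigl(\frac{\rho_0-\bar\eta}{\rho_0-\eta/2}\Bigr)^{2}\,\frac{(\eps-\eta/2)^2}{4b},
\end{equation}
with equality when $\eta<\eps\le\rho_0$.
\end{proposition}

Inequality~\eqref{eq:tree} is due to~\cite{struminsky}, where it is derived by computing $\xi_{ij}(v)$ for all $v$ and then optimizing. For $D=2$, it is compared there with an exact formula of~\cite{osokin}. Using~\eqref{eq:pointwise}, we only have to check one linear inequality. Equality, for trees of any depth, comes from taking the step of Section~\ref{sec:main} backwards from the surrogate minimizer. Appendix~\ref{app:tree} gives both arguments.

\section{Discussion}\label{sec:discussion}

\paragraph{Related works.}
The statement of Theorem~\ref{th:main}, including the parameter $v$ and the quantity $\xi_{ij}(v)$, belongs to Struminsky et al.~\cite{struminsky}. The pair $(i,j)$ and the vector $P\Delta_{ij}$ already appear in Osokin et al.~\cite[Theorem 7]{osokin}, whose bound is the case $PL=L$, $v=1$.

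Short arguments are known for consistent surrogates. Ciliberto et al.~\cite{ciliberto} proved a comparison inequality for least squares, and Nowak-Vila et al.~\cite{nowakSharp} made its constants explicit for discrete losses. Nowak-Vila et al.~\cite[Appendix D.2]{nowakGeneral} and Blondel~\cite{blondel} treated smooth surrogates of the kind considered in Remark~\ref{rem:smooth}. The common pattern is to relate the excess surrogate risk to the error in estimating a conditional mean, and to bound the excess task risk by that error through the Cauchy--Schwarz inequality. These results assume that the estimated mean determines the expected task loss, so they have no counterpart of $\xi_{ij}(v)$. One could also finish our proof in this style after~\eqref{eq:slope}, by deriving the closed form of $\delta\phi$ and then applying Cauchy--Schwarz. Formula~\eqref{eq:step} replaces both steps.

Testing an excess risk against a chosen competitor is an established device; see, e.g., \'Avila Pires and Szepesv\'ari~\cite{pires}. In particular, Mao et al.~\cite{mao} use competitors that change only the scores of the predicted and the optimal label. The computation~\eqref{eq:step} is the standard estimate for the progress of a descent step~\cite[Section 1.2]{nesterov}. Our contribution is the observation that the two-label move, projected onto $\F$ and combined with~\eqref{eq:slope}, gives the whole of Theorem~\ref{th:main}.

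\paragraph{Conclusion.}
The calibration bound for inconsistent quadratic surrogates is the guaranteed gain of a single descent step. Up to scaling, its numerator is the square of a bound on the slope along $P\Delta_{ij}$, and its denominator is the curvature in that direction. Inconsistency enters only by reducing the slope.

\paragraph{Future work.}
The proof uses just one of the inequalities $f_j\ge f_c$ satisfied by the predicted label. Any direction $d=P\sum_c\mu_c\Delta_{cj}$ with $\mu\ge0$ also has $d^\T f\le0$. Such directions may give better explicit bounds for ranking losses such as mean average precision.

\begin{thebibliography}{99}\small

\bibitem{pires}
B.~\'Avila Pires and C.~Szepesv\'ari.
Multiclass classification calibration functions.
arXiv:1609.06385, 2016.

\bibitem{bartlett}
P.~L. Bartlett, M.~I. Jordan and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
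\emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem{blondel}
M.~Blondel.
Structured prediction with projection oracles.
In \emph{NeurIPS}, 2019. arXiv:1910.11369.

\bibitem{ciliberto}
C.~Ciliberto, A.~Rudi and L.~Rosasco.
A consistent regularization approach for structured prediction.
In \emph{NIPS}, 2016. arXiv:1605.07588.

\bibitem{dorn}
W.~S. Dorn.
Duality in quadratic programming.
\emph{Quarterly of Applied Mathematics}, 18:155--162, 1960.

\bibitem{mao}
A.~Mao, M.~Mohri and Y.~Zhong.
Cross-entropy loss functions: theoretical analysis and applications.
In \emph{ICML}, 2023.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem{nowakSharp}
A.~Nowak-Vila, F.~Bach and A.~Rudi.
Sharp analysis of learning with discrete losses.
In \emph{AISTATS}, 2019. arXiv:1810.06839.

\bibitem{nowakGeneral}
A.~Nowak-Vila, F.~Bach and A.~Rudi.
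A general theory for structured prediction with smooth convex surrogates.
arXiv:1902.01958, 2019.

\bibitem{osokin}
A.~Osokin, F.~Bach and S.~Lacoste-Julien.
On structured prediction theory with calibrated convex surrogate losses.
In \emph{NIPS}, 2017. arXiv:1703.02403.

\bibitem{steinwart}
I.~Steinwart.
How to compare different loss functions and their risks.
\emph{Constructive Approximation}, 26:225--287, 2007.

\bibitem{struminsky}
K.~Struminsky, S.~Lacoste-Julien and A.~Osokin.
Quantifying learning guarantees for convex but inconsistent surrogates.
In \emph{NeurIPS}, 2018. arXiv:1810.11544.

\bibitem{zhang}
T.~Zhang.
Statistical analysis of some multi-category large margin classification methods.
\emph{Journal of Machine Learning Research}, 5:1225--1251, 2004.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

This appendix concerns only the example and is not needed for Theorem~\ref{th:main}.

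Write $B(c)$ for the block of a leaf $c$. The distance $\rho(c,y)$ is the sum of $\alpha_l$ over those $l$ for which $c$ and $y$ have different ancestors at depth $l+1$. Hence $\rho$ is an ultrametric, and a leaf outside a block is equidistant from all leaves of that block. For $l\ge h$, at least half of the leaves of $B(c)$ have a different ancestor from $c$ at depth $l+1$, so $\eta/2\le\bar\eta\le\eta$. The projection $P$ averages a vector over each block.

\paragraph{A linear inequality.}
Let $i$ and $j$ lie in different blocks, at distance $r\ge\rho_0$. The vector $d=P\Delta_{ij}$ equals $b/k$ on $B(i)$, $-b/k$ on $B(j)$ and zero elsewhere, so $2k\|d\|^2=4b$. Put
\[
a:=-L^\T\Delta_{ij},\qquad
\bar a:=-L^\T d,\qquad
v:=\frac{r-\bar\eta}{r-\eta/2}=1-\frac{\bar\eta-\eta/2}{r-\eta/2}\in(0,1].
\]
Thus $a_y=\rho(j,y)-\rho(i,y)$, and $\bar a_y$ is the mean distance from $y$ to $B(j)$ minus the mean distance from $y$ to $B(i)$. We claim that
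\begin{equation}\label{eq:line}
\bar a_y\ge v\,(a_y-\eta/2)\qquad\text{for every leaf } y .
\end{equation}
There are three cases.
\begin{itemize}
\item If $y\in B(i)$, then $a_y\le r$ and $\bar a_y=r-\bar\eta=v(r-\eta/2)$. Equality holds in~\eqref{eq:line} for $y=i$.
\item If $y\in B(j)$, then $a_y\le\eta-r$ and $\bar a_y=\bar\eta-r=v(\eta-r-\eta/2)$. Equality holds in~\eqref{eq:line} when $\rho(j,y)=\eta$.
\item Otherwise $\bar a_y=a_y$. From $\rho(i,y)\le\max\{r,\rho(j,y)\}$ and $\rho(j,y)\ge\rho_0$ we get $a_y\ge\rho_0-r\ge\bar\eta-r$. Therefore
\[
\bar a_y-va_y\ge-(1-v)(r-\bar\eta)=-v(\bar\eta-\eta/2)\ge-v\eta/2 .
\]
\end{itemize}

\paragraph{Lower bound.}
Suppose that $f\in\F$ and $\delta\ell(f,q)\ge\eps>\eta$. Choose $i$ and $j$ as in the proof of Theorem~\ref{th:main}. The triangle inequality gives $\rho(i,j)\ge(Lq)_j-(Lq)_i>\eta$, so $i$ and $j$ lie in different blocks. Averaging~\eqref{eq:line} with weights $q_y$ and using $q^\T a\ge\eps$ gives $-d^\T Lq\ge v(\eps-\eta/2)>0$. By~\eqref{eq:pointwise},
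\[
\delta\phi(f,q)\ge \frac{v^2(\eps-\eta/2)^2}{4b}.
\]
Since $v$ is non-decreasing in $r$ and $r\ge\rho_0$, this proves~\eqref{eq:tree}.

\paragraph{Upper bounds.}
For $f\in\F$ we have $f^\T Lq=f^\T PLq$. Expanding~\eqref{eq:surrogate} then shows that $2k\,\phi(f,q)-\|f+PLq\|^2$ does not depend on $f\in\F$, so
\begin{equation}\label{eq:closed}
\delta\phi(f,q)=\frac1{2k}\|f+PLq\|^2 .
\end{equation}
Let $j:=1$, the label that wins all ties, and choose $j'\in B(j)$ with $\rho(j,j')=\eta$.

For $\eps\le\eta$, take $q=e_{j'}$ and $f=-PLq$. Then $f$ equals $-\bar\eta$ on $B(j)$ and is at most $-\rho_0$ elsewhere, so $\pred(f)=j$. Thus $\delta\ell(f,q)=\eta$ and $\delta\phi(f,q)=0$, which gives $H(\eps)=0$.

For $\eta<\eps\le\rho_0$, choose $i$ with $\rho(i,j)=\rho_0$, and define $d$, $a$, $v$ as above. Since $a_i=\rho_0$ and $a_{j'}=\eta-\rho_0<0$, some distribution $q$ supported on $\{i,j'\}$ has $q^\T a=\eps$. Both of these leaves give equality in~\eqref{eq:line}, so $-d^\T Lq=s$, where $s:=v(\eps-\eta/2)$. Take
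\[
f:=-PLq-\frac{s}{\|d\|^2}\,d\;\in\F .
\]
Then $f_i-f_j=d^\T f=s-s=0$. Also $f_i+f_j=-(\rho_0+\bar\eta)$, because $d_i+d_j=0$ and $q$ is supported in $B(i)\cup B(j)$. Hence $f$ equals $-(\rho_0+\bar\eta)/2>-\rho_0$ on these two blocks, and it is at most $-\rho_0$ elsewhere. It follows that $\pred(f)=j$ and $\delta\ell(f,q)\ge q^\T a=\eps$. By~\eqref{eq:closed}, $\delta\phi(f,q)=s^2/(4b)$, which is the right-hand side of~\eqref{eq:tree}. \qed

\end{document}
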